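# On Triangular Normalizers: QR and Cholesky Factorization with an Optimal Number of Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace iteration consists of a power term and a normalizer. The symmetric normalizer gives the polar factor and leaves a rotation ambiguity. The Newton–Schulz iteration computes it to accuracy $\varepsilon$ with $O(\log\kappa+\log\log(1/\varepsilon))$ matrix products, where $\kappa$ is the condition number. The triangular normalizer gives the QR factorization and hence the eigenvectors themselves. In this paper we determine its cost in the same model. For $n$ columns, $\Theta(\log\kappa+\log\log(n/\varepsilon))$ matrix products are necessary and sufficient, whereas recursive factorization methods need at least $\log n$ rounds of products. The upper bound also holds for the Cholesky factorization. We further show that the Newton–Schulz iteration has no direct triangular counterpart: a step of bounded degree improves the worst-case condition number by a factor of at most $1+O(1/\log n)$.

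## 1 Introduction

Several eigenvectors of a symmetric matrix can be computed together by repeatedly multiplying a block of $n$ vectors by the matrix and normalizing the result. The normalizer decides what is found. The natural power iteration [1] uses a symmetric normalizer and finds a rotated basis of the principal subspace. Choi [2] inserted an upper-triangularization operator into the normalizer in order to obtain the individual eigenvectors without deflation.

This raises the question of what it costs to remove the rotation ambiguity. The symmetric normalizer is a matrix function, and it can be evaluated by a number of matrix products that does not depend on $n$ [3, 4]. Exact triangular normalization is Gram–Schmidt orthogonalization, in which every column waits for the preceding ones.

In this paper we show that, for a matrix with $n$ columns and condition number at most $\kappa$, the number of matrix products required for Gram–Schmidt orthogonalization to accuracy $\varepsilon$ is

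$$\Theta\big(\log\kappa+\log\log(n/\varepsilon)\big). \tag{1}$$

The upper bound is Theorem 3 and the lower bound is Theorem 4. Thus, up to constant factors, removing the rotation ambiguity costs an additive $\log\log n$. For $\varepsilon\le 1/n$, QR factorization takes the same order of products as polar decomposition.

## 2 Symmetric and Triangular Normalizers

Given a symmetric matrix $C\in\mathbb R^{m\times m}$, consider the following updating rule for $W(t)\in\mathbb R^{m\times n}$:

$$Y=CW(t),\qquad G=Y^TY,\qquad W(t+1)=Y\,N(G). \tag{2}$$

The natural power iteration takes $N(G)=G^{-1/2}$. The constrained natural power iteration [2] takes $N(G)=\{\mathcal U_T[G]\}^{-1/2}$, where $\mathcal U_T$ erases the entries below the diagonal.

An invertible upper triangular normalizer preserves the span of the first $j$ columns for every $j$, and this is what singles out the eigenvectors. Exactly one such normalizer has a positive diagonal and gives orthonormal columns. It is $R^{-1}$, where $G=R^TR$ is the Cholesky factorization [5]. We write $Q(Y)=YR^{-1}$.

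Let $\mathcal Y_\kappa$ be the set of $m\times n$ matrices with singular values in $[1/\kappa,1]$. Unless stated otherwise, $m\ge n\ge4$, $\kappa\ge3$ and $0<\varepsilon\le1/4$. Matrix norms are spectral, $\log$ has base 2, and implied constants are absolute.

A *program* alternates fixed affine maps with *rounds* of matrix products. The operands of all products in a round must be available before that round. There are no divisions, square roots or branches. The constants of a program may depend on $m,n,\kappa,\varepsilon$, but not on the input. Arithmetic is exact. The classical example is the Newton–Schulz iteration

$$Z_0=I,\qquad Z_{k+1}=\tfrac12Z_k(3I-Z_kGZ_k). \tag{3}$$

**Theorem 1 (Kovarik [3], Björck and Bowie [4]).** *If $0\prec G\preceq I$, then $Z_k$ is a positive definite polynomial in $G$, and*
$$0\preceq I-Z_kGZ_k\preceq \exp(-2^k\lambda_{\min}(G))\,I .$$

To obtain this form of the result, let $p_k$ be the $k$th iterate of $p_1(x)=(3x-x^3)/2$, so that $Z_kG^{1/2}=p_k(G^{1/2})$. On $[-1,1]$ the polynomial $p_1$ preserves signs. With $y=1-x^2$ we have $1-p_1(x)^2=y^2(3+y)/4\le y^2$. Hence

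$$0\le 1-p_k(x)^2\le\exp(-2^kx^2),\qquad |x|\le1. \tag{4}$$

Iterations of this kind suit hardware built for matrix multiplication. Their coefficients were recently optimized in [6, 7], and inversion of a given triangular matrix by products is studied in [8].

For triangular factorization, the known methods pay more for the dimension. Treating all leading submatrices of $G$ separately takes $n$ products per round. Recursive halving, as in Pan [9], passes through $\log n$ levels of inversions, so the cost of a Newton–Schulz inversion is multiplied by $\log n$. The closest work to ours is that of Reif [10]. He pipelined Newton iterations through these levels and obtained parallel time $O(\log^2n)$ with about as many processors as matrix multiplication uses. The $\log n$ levels remain in that method, even for bounded $\kappa$. The operator $\mathcal U_T$ also appears in the learning rules and eigensolvers of [11, 12, 13], which do not address this complexity question.

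## 3 Constrained Newton–Schulz Iteration

We let $\mathcal U_T$ act on blocks. Fix a partition of the indices into $b$ consecutive intervals. Then $\mathcal U_T[X]$ keeps the blocks on and above the diagonal, and $\mathcal D[X]=\mathcal U_T\big[\mathcal U_T[X^T]^T\big]$ keeps the diagonal blocks. The words *triangular* and *diagonal* refer to the partition, and *unit* means that the diagonal blocks are identities. The *scalar partition* consists of singletons. A *matrix operation* is a product, a linear combination of two matrices, a transposition, or an application of $\mathcal U_T$.

The triangular form of (3) is

$$F_r=N_r^TGN_r-I,\qquad N_{r+1}=N_r\big(I-\mathcal U_T[F_r]+\tfrac12\mathcal D[F_r]\big). \tag{5}$$

This is Newton's method, in the spirit of Wilson's spectral factorization [14]. Its guaranteed basin shrinks with $b$, because triangular truncation has logarithmic norm [15].

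**Lemma 1.** *Let $\beta=1+\lceil\log b\rceil$. If $N_0$ is upper triangular and $\|F_0\|\le1/(8\beta^2)$, then $\|F_r\|\le2^{1-2^r}\|F_0\|$. If moreover the partition is scalar, $G=Y^TY$, and $N_0$ has a positive diagonal, then so does $N_r$, and $\|YN_r-Q(Y)\|\le2^{-2^r}$.*

*Proof.* The strictly upper part of a matrix $F$ is one off-diagonal corner plus the direct sum of the strictly upper parts of two halves. By induction its norm is at most $\lceil\log b\rceil\|F\|$. Thus $P=\mathcal U_T[F_r]-\frac12\mathcal D[F_r]$ satisfies $\|P\|\le\beta\|F_r\|$. Since $P+P^T=F_r$,

$$F_{r+1}=-P^TF_r-F_rP+P^T(I+F_r)P,\qquad \|F_{r+1}\|\le4\beta^2\|F_r\|^2 .$$

This gives the first claim, and shows that $\|F_r\|$ is at least halved at each step.

In the scalar case, diagonal entries are multiplied by $1-(F_r)_{jj}/2>0$. Also $\|YN_{r+1}-YN_r\|\le\sqrt2\beta\|F_r\|$. So $YN_r$ converges to a matrix with orthonormal columns, which is $Q(Y)$ by uniqueness of the QR factorization. Its distance from the limit is at most $3\beta\|F_r\|\le2^{-2^r}$. ■

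For positive definite matrices we use the Thompson metric

$$\delta(A,B)=\min\{\eta\ge0:\ 2^{-\eta}B\preceq A\preceq2^\eta B\}.$$

It is invariant under congruence and inversion, and $\delta(I+F,I)\le2\|F\|$ for $\|F\|\le1/2$.

For $H\succ0$ there is a unique unit upper triangular $T$ such that $\Sigma(H)=T^THT$ is diagonal. The blocks of $\Sigma(H)$ are the successive Schur complements. The quadratic form of the $a$th block at $x$ is the minimum of that of $H$ over the vectors $(y,x,0)$, with $x$ in the $a$th position. Hence $\Sigma$ is monotone and homogeneous, so

$$\delta(\Sigma(A),\Sigma(B))\le\delta(A,B). \tag{6}$$

If $\Sigma'$ belongs to a finer partition, uniqueness gives $\Sigma'\circ\Sigma=\Sigma'$.

To get outside the small basin of Lemma 1, we run Newton's method on power series, where it always converges. Power series were used by Strassen [16] to remove divisions, and doubling their order by Newton's method is classical [17]. The point here is that only about $\log b$ terms are needed for a well-conditioned matrix.

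**Lemma 2.** *Let $s\ge1$ be an integer, $b\le2^{2^s}$ and $\theta_s=2^{-2s-5}$. There is a program $\mathcal N_s$, with $O(s)$ rounds and $2^{O(s)}$ matrix operations, that maps every $H$ with $\delta(H,I)\le3s$ to an upper triangular $N$ satisfying $\|N^THN-I\|\le\theta_s$. For the scalar partition, $N$ has a positive diagonal.*

*Proof.* After scaling by a constant, $\rho^{-1}I\preceq H\preceq I$ with $\rho=2^{6s}$. Put $H(z)=I-z(I-H)$. On the complex disc $|z|\le1+1/(2\rho)$ we have $\|z(I-H)\|\le1-1/(2\rho)$. Thus every leading submatrix of $H(z)$ has an inverse of norm at most $2\rho$.

Let $T(z)$ be the unit upper triangular matrix whose $a$th block column has
$$-H_{<a,<a}(z)^{-1}H_{<a,a}(z)$$
above the diagonal. Each block column has norm at most $1+2\rho$. So $T(z)$ is holomorphic and $\|T(z)\|\le3\rho\sqrt b$ on the disc. The matrix $S(z)=T(z)^TH(z)T(z)$ is lower triangular and symmetric, hence diagonal. Moreover $S(0)=I$ and $S(1)=\Sigma(H)$.

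Starting from $V_0=U_0=I$, compute the matrix polynomials

$$\begin{aligned}
E_k&=V_kH(z)U_k-I,\\
V_{k+1}&=(I-E_k+\mathcal U_T[E_k])\,V_k \mod z^{2^{k+1}},\\
U_{k+1}&=U_k\,(I-\mathcal U_T[E_k]) \mod z^{2^{k+1}}.
\end{aligned}\tag{7}$$

Here $V_k$ is unit lower triangular and $U_k$ is upper triangular. In $(I-E_k+\mathcal U_T[E_k])(I+E_k)(I-\mathcal U_T[E_k])$, the terms linear in $E_k$ cancel. By induction, $E_k\equiv0$ modulo $z^{2^k}$ and $U_k(0)=I$. Therefore

$$V_kT(z)^{-T}\equiv U_k^{-1}T(z)S(z)^{-1}\pmod{z^{2^k}}.$$

The left side is unit lower triangular and the right side is upper triangular, so both are congruent to $I$. Thus $V_k^T$ consists of the first $2^k$ terms of the Taylor series of $T(z)$.

Let $\widehat T=V_k(1)^T$. Cauchy's estimates give

$$\Delta:=\|\widehat T-T(1)\|\le3\rho\sqrt b\sum_{j\ge2^k}\Big(1+\frac1{2\rho}\Big)^{-j}\le9\rho^2\sqrt b\,\exp\Big(-\frac{2^k}{3\rho}\Big).$$

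Since $\log b\le2^s$, some $k=7s+O(1)$ gives $\Delta\le\theta_s/(24\rho)$. Each step of (7) takes a bounded number of rounds and $O(4^k)$ operations on the coefficient matrices.

It remains to normalize the diagonal. We have $\rho^{-1}I\preceq\Sigma(H)\preceq I$, and hence $\|HT(1)\|\le1$. So $X=\widehat T^TH\widehat T$ and $\widehat S=\mathcal D[X]$ are both within $3\Delta$ of $\Sigma(H)$. It follows that $\|X-\widehat S\|\le6\Delta$ and $(2\rho)^{-1}I\preceq\widehat S\preceq2I$.

Apply Theorem 1 to $\widehat S/2$ and rescale. In $O(s)$ rounds this gives a positive definite diagonal $Z$ with $0\preceq I-Z\widehat SZ\preceq\frac12\theta_sI$. In particular $\|Z\|^2\le2\rho$. Then $N=\widehat TZ$ satisfies

$$\|N^THN-I\|\le\tfrac12\theta_s+12\rho\Delta\le\theta_s.\qquad■$$

Note that $\theta_s\le1/(8\beta^2)$, so Lemma 1 applies to the output of $\mathcal N_s$.

Large condition numbers are handled by continuation. Suppose that $H_0=I$ and $\delta(H_{j-1},H_j)\le s+1$ for all $j$. The *tracker of order $s$* computes

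$$N_0=I,\qquad N_j=N_{j-1}\,\mathcal N_s\big(N_{j-1}^TH_jN_{j-1}\big). \tag{8}$$

By induction, the argument of $\mathcal N_s$ is within distance $s+1+2\theta_s\le3s$ of $I$, and

$$\|N_j^TH_jN_j-I\|\le\theta_s,\qquad \delta(N_j^TH_jN_j,I)\le2\theta_s. \tag{9}$$

We track a decreasing diagonal shift, a device due to Pan (see [9, 10]). For $\kappa^{-2}I\preceq G\preceq I$ and an integer $K\ge1+2\log\kappa$, put

$$G_i=G+2^{-i}(I-G)\quad(0\le i<K),\qquad G_K=G. \tag{10}$$

Then $G_0=I$ and $G_i\preceq G_{i-1}\preceq2G_i$ for $1\le i\le K$. Hence $\delta(G_i,G_j)\le|i-j|$.

**Theorem 2.** *There is a program that maps $G=Y^TY$, for every $Y\in\mathcal Y_\kappa$, to an upper triangular $N$ with positive diagonal such that $\|YN-Q(Y)\|\le\varepsilon$. It uses only products, linear combinations, transposition and the scalar operator $\mathcal U_T$. It has $O(\log\kappa+\log\log(n/\varepsilon))$ rounds, with $(\log n)^{O(1)}$ matrix operations in each.*

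*Proof.* Take the scalar partition and $s=\lceil\log\log n\rceil$. Let $K$ be the least multiple of $s$ with $K\ge1+2\log\kappa$. Apply (8) to $G_0,G_s,G_{2s},\dots,G_K$. This takes $(K/s)\,O(s)=O(\log\kappa+s)$ rounds. Finish with $\lceil\log\log(1/\varepsilon)\rceil$ steps of (5), and apply Lemma 1. ■

## 4 Pipelined Normalizer

We now reduce the number of products in a round to a constant. A tracker of low order is cheap and splits the matrix into blocks. On these smaller blocks, a tracker of twice the order becomes affordable. All the trackers run concurrently, following the pipelining idea of [10], but we need only $O(\log\log\log n)$ levels. The small products are collected by a standard embedding.

**Lemma 3.** *Any $q^3$ independent products of $h\times h$ matrices can be read off from one product of matrices of order $q^2h$.*

*Proof.* Denote the products by $A_{ijk}B_{ijk}$, where $1\le i,j,k\le q$. Index block rows and columns by pairs. Put $A_{ijk}$ in position $((i,j),(j,k))$ of $A$, put $B_{ijk}$ in position $((j,k),(k,i))$ of $B$, and put zeros elsewhere. The block $((i,j),(k,i))$ of $AB$ is $A_{ijk}B_{ijk}$. ■

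**Theorem 3.** *There is a program that maps $G=Y^TY$, for every $Y\in\mathcal Y_\kappa$, to an upper triangular $N$ with positive diagonal such that $\|YN-Q(Y)\|\le\varepsilon$, using a total of*
$$O\big(\log\kappa+\log\log(n/\varepsilon)\big)$$
*products of $n\times n$ matrices. It performs $O(n^2)$ additions, copies and multiplications by constants per product.*

*Proof.* Replacing $Y$ by $Y\oplus I$, we may assume that $n$ is a power of two. Put

$$s_\ell=2^\ell,\qquad b_0=1,\qquad b_\ell=\min\{n,\,2^{2^{s_\ell}}\}\quad(\ell\ge1).$$

Let $L$ be the first level with $b_L=n$. Then $s_L\le2\log\log n$. Write $\mathcal D_\ell$ and $\Sigma_\ell$ for the maps belonging to the partition into $b_\ell$ equal blocks. In (10), let $K$ be the least multiple of $s_L$ with $K\ge1+2\log\kappa$. Set $H_i^{(0)}=G_i$.

*Construction.* Level $\ell$ handles the indices $i=0,s_\ell,2s_\ell,\dots,K$. It receives matrices $H_i^{(\ell-1)}$ that are block diagonal with $b_{\ell-1}$ blocks. It has two stations.

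1. The first station runs a tracker of order $s_\ell$ on each block of $H_i^{(\ell-1)}$, with that block partitioned into $b_\ell/b_{\ell-1}$ parts. Let $N_i$ be the direct sum of the outputs. The station passes on $P_i=\mathcal D_\ell[N_i]\,\mathcal D_\ell[N_i]^T$.
2. The second station runs a tracker of order $s_\ell$, with $b=1$, on each of the $b_\ell$ blocks of $P_i$. Let $M_i$ be the direct sum of the outputs. The station passes on $H_i^{(\ell)}=M_iM_i^T$.

All these matrices equal $I$ at $i=0$. At the last index $i=K$, each station applies $r=\lceil\log\log(1/\eta)\rceil$ steps of (5) to its tracker outputs before forming the matrix that it passes on. Here
$$\eta=c_0\,\kappa^{-4}(\log n)^{-3},$$
with $c_0$ a small absolute constant. By Lemma 1, the distance in (9) is then at most $\min\{\eta,2\theta_{s_\ell}\}$.

*The trackers receive admissible inputs.* Let $e_\ell=4\sum_{j=1}^{\ell}\theta_{s_j}<1/2$. We show by induction on $\ell$ that

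$$\delta\big(H_i^{(\ell)},\Sigma_\ell(G_i)\big)\le e_\ell. \tag{11}$$

This is trivial for $\ell=0$. Assume it for $\ell-1$. By (6), consecutive inputs of the first station are within distance $s_\ell+2e_{\ell-1}\le s_\ell+1$. So (9) holds, which means that $\delta(H_i^{(\ell-1)},N_i^{-T}N_i^{-1})\le2\theta_{s_\ell}$.

Congruence by the unit triangular matrix $N_i\mathcal D_\ell[N_i]^{-1}$ shows that $\Sigma_\ell(N_i^{-T}N_i^{-1})=P_i^{-1}$. Using (6) and $\Sigma_\ell\circ\Sigma_{\ell-1}=\Sigma_\ell$, we obtain

$$\delta\big(P_i^{-1},\Sigma_\ell(G_i)\big)\le e_{\ell-1}+2\theta_{s_\ell}. \tag{12}$$

Hence consecutive inputs of the second station are also within distance $s_\ell+1$. Now (9) gives $\delta(H_i^{(\ell)},P_i^{-1})=\delta(M_i^TP_iM_i,I)\le2\theta_{s_\ell}$. This proves (11).

*Assembly.* From now on, let $N^{(\ell)},P^{(\ell)},H^{(\ell)}$ denote the matrices of level $\ell$ at $i=K$. Put $D^{(\ell)}=\mathcal D_\ell[N^{(\ell)}]$. The program forms

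$$\widehat T_\ell=I+\big(N^{(\ell)}-D^{(\ell)}\big)D^{(\ell)T}H^{(\ell)},\qquad N=\widehat T_1\cdots\widehat T_{L-1}N^{(L)}. \tag{13}$$

Each $\widehat T_\ell$ is unit upper triangular in the scalar sense, and level $L$ has the scalar partition. So $N$ is upper triangular with positive diagonal.

Compare $\widehat T_\ell$ with $T_\ell=N^{(\ell)}(D^{(\ell)})^{-1}$. Both $T_\ell^TH^{(\ell-1)}T_\ell$ and $H^{(\ell)}$ are within distance $\eta$ of $(P^{(\ell)})^{-1}$. By (11), every $H^{(\ell)}$ has its spectrum in $[\frac12\kappa^{-2},2]$. Hence $\|D^{(\ell)}\|\le\|N^{(\ell)}\|\le2\kappa$, and

$$\|T_\ell-\widehat T_\ell\|=\big\|\big(N^{(\ell)}-D^{(\ell)}\big)D^{(\ell)T}\big((P^{(\ell)})^{-1}-H^{(\ell)}\big)\big\|\le16\kappa^2\eta .$$

Since $\|H^{(\ell-1)}T_\ell\|=O(1)$, replacing $T_\ell$ by $\widehat T_\ell$ changes $T_\ell^TH^{(\ell-1)}T_\ell$ by $O(\kappa^2\eta)$ in norm. Therefore

$$\delta\big(\widehat T_\ell^TH^{(\ell-1)}\widehat T_\ell,\,H^{(\ell)}\big)=O(\kappa^4\eta).$$

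We also have $H^{(0)}=G$ and $\delta(N^{(L)T}H^{(L-1)}N^{(L)},I)\le\eta$. Congruence invariance and the triangle inequality give

$$\delta(N^TGN,I)=O(L\kappa^4\eta)=O(c_0/\log^2n).$$

For small $c_0$, Lemma 1 applies with the scalar partition. Then $\lceil\log\log(1/\varepsilon)\rceil$ steps of (5) give the required accuracy.

*Number of rounds.* Choose an integer $c$ such that a station of level $\ell$ handles one index in $cs_\ell$ rounds, apart from the extra steps at $i=K$. Let each station start index $i$ at round $ci+t$, where $t$ is the sum of these handling times over the stations before it. At that moment its input is ready, and it has finished index $i-s_\ell$. All stations therefore finish within
$$cK+2c\sum_\ell s_\ell\le cK+4cs_L$$
rounds. The extra steps at $i=K$ and the products in (13) add $O(Lr)$ rounds. Finally,
$$Lr\le L^2+r^2=O\big(s_L+\log(1/\eta)\big)=O(\log\kappa+\log\log n).$$

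*Cost of a round.* In one round, level $\ell$ performs at most $w_\ell b_{\ell-1}$ operations on matrices of order $n/b_{\ell-1}$, where $w_\ell=2^{O(s_\ell)}$. For $2\le\ell\le L$ we have $b_{\ell-1}=2^{2^{s_\ell/2}}$. Consequently

$$\sum_{\ell=1}^Lw_\ell\,b_{\ell-1}^{-1/3}=O(1). \tag{14}$$

Apply Lemma 3 with $q=\lceil(w_\ell b_{\ell-1})^{1/3}\rceil$. The products of level $\ell$ fit into one product of order at most $4w_\ell^{2/3}b_{\ell-1}^{-1/3}n$. By (14), the direct sum over all levels has order $O(n)$, so it can be evaluated with $O(1)$ products of order $n$. The remaining work in the round is $O(n^2+\sum_\ell w_\ell n^2/b_{\ell-1})=O(n^2)$. ■

The program sees only $G$, and $N^TG=(YN)^TY$ is within $\varepsilon$ of $R$. Running it with accuracy $\varepsilon/n$ and returning $\mathcal U_T[N^TG]$ therefore gives the Cholesky factor to accuracy $\varepsilon$, within the same bound.

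Theorem 3 yields a variation of the power iteration that uses only products and linear operations. For a fixed integer $k\ge1$, update

$$Y(t)=\tfrac45C^kW(t),\qquad W(t+1)=Y(t)\,N\big(Y^T(t)Y(t)\big). \tag{15}$$

**Corollary 1.** *Let $C$ be symmetric, with orthonormal eigenvectors $u_j$ and eigenvalues $1\ge|\lambda_1|\ge\dots\ge|\lambda_m|$. Assume $m>n$, $\lambda_n\ne0$ and $\gamma=\max_{j\le n}|\lambda_{j+1}/\lambda_j|<1$. Let $W(0)$ have orthonormal columns. Suppose that, for each $j\le n$, the largest principal angle between the span of its first $j$ columns and the span of $u_1,\dots,u_j$ has tangent at most $\tau$. If $N$ is the program of Theorem 3 for some $\kappa\ge3(1+\tau)|\lambda_n|^{-k}$, then the columns of $W(t)$ satisfy*
$$\min_\pm\|w_j(t)\pm u_j\|\le\varepsilon+3\tau\gamma^{kt}.$$

*Proof.* Let $Q_t=Q(C^{kt}W(0))$, with columns $q_j$. By the standard bound for subspace iteration [5], the corresponding tangents for $Q_t$ are at most $\tau\gamma^{kt}$.

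Suppose that $\|W(t)-Q_t\|\le\varepsilon$, and that $W(t)$ is $Q_t$ times an upper triangular matrix with positive diagonal. The singular values of $W(t)$ then lie in $[\frac34,\frac54]$. Every unit vector in its range has a component of length at least $1/(1+\tau)$ in the span of $u_1,\dots,u_n$. Hence $Y(t)\in\mathcal Y_\kappa$ and $Q(Y(t))=Q_{t+1}$, so both properties hold at $t+1$.

Finally, $q_jq_j^T$ is the difference of the projections onto two consecutive leading spans. Thus $\|q_jq_j^T-u_ju_j^T\|\le2\tau\gamma^{kt}$, and $\min_\pm\|q_j\pm u_j\|$ is at most $\sqrt2$ times this. ■

With $k=\lceil\log\log n\rceil$, the dimension term in (1) contributes only $O(1)$ products per application of $C$.

## 5 Lower Bounds

The sensitivity of the Cholesky factor in the spectral norm is known to grow like $\log n$ [18]. We use the classical connection between Toeplitz matrices and outer functions [19] to show that the factors can rotate about $\log n$ times along a segment of well-conditioned inputs.

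Let $k$ be the largest integer with $B=3^k\le n^{1/4}$, and put $\phi(\omega)=p_k(\cos\omega)$. This is an even trigonometric polynomial of degree $B$. It satisfies $|\phi|\le1$, and hence $|\phi'|\le B$. By (4) and the choice of $k$,

$$|\phi(\omega)-\operatorname{sign}\cos\omega|\le\exp(-2^k\cos^2\omega),\qquad 2^{-k/2}=O(n^{-1/13}). \tag{16}$$

In this section $i=\sqrt{-1}$ and $z=e^{i\omega}$. Hats denote Fourier coefficients, and $L^2$ norms use normalized measure on the circle.

**Theorem 4.** *Suppose that a polynomial map $P$ of degree $d$ satisfies $\|P(Y)-Q(Y)\|\le\varepsilon$ on $\mathcal Y_\kappa$. Then*
$$d=\Omega\big(\kappa\log(1/\varepsilon)+\log n\big).$$
*Consequently every program with this accuracy has $\Omega(\log\kappa+\log\log(n/\varepsilon))$ rounds, whatever the number and size of the products in a round.*

*Proof.* A round at most doubles the degree. An affine map cannot approximate the sign function within $1/4$ at all four points $\pm1,\pm1/3$, so at least one round is needed. It therefore suffices to prove the bound on $d$. We may take $m=n$, by appending zero rows to the inputs below.

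For $Y=xI$ we have $Q(Y)=\operatorname{sign}(x)I$. The square of the odd part of $P(xI)_{11}$ has the form $S(x^2)$. Here $\deg S\le d$, $S(0)=0$, and $|S-1|\le3\varepsilon$ on $[\kappa^{-2},1]$. The extremal property of Chebyshev polynomials gives

$$1\le3\varepsilon\Big(\frac{\kappa+1}{\kappa-1}\Big)^d,\qquad\text{so}\qquad d\ge\frac{\kappa-1}2\ln\frac1{3\varepsilon}.$$

This standard argument applies to the polar factor as well. It remains to prove that $d=\Omega(\log n)$ for large $n$.

For $0\le x\le1/2$ let $f=1+x\phi$. Let $Y_x$ be the real circulant matrix whose $j$th column, $0\le j<n$, lists the coefficients of $\frac23z^jf$, with exponents taken modulo $n$. Then $Y_x\in\mathcal Y_3$, and $Y_x$ is affine in $x$.

Put $J=\lfloor n/4\rfloor$. The exponents occurring in columns $0,\dots,2J$ are distinct modulo $n$. So, for $j\le2J$, the $j$th column of $Q(Y_x)$ lists the coefficients of $z^j\psi_j$. Here $\psi_j$ is the normalized component of $f$ orthogonal to $\bar zf,\dots,\bar z^jf$ in $L^2$.

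Let $\alpha_x$ be the conjugate function of $\ln f$, and put
$$h=\exp(\ln f+i\alpha_x),\qquad \psi=e^{i\alpha_x}=f/\bar h.$$
Both $h$ and $1/h$ extend analytically to the disc, and $h(0)\in[\frac12,\frac32]$. Conjugation is a contraction on $L^2$, so the derivatives of $\psi$ and $1/h$ on the circle have $L^2$ norm $O(B)$.

Write $h(0)/h=1+\sum_{l\ge1}a_lz^l$. Then

$$h(0)\psi=f+\sum_{l\ge1}\bar a_l\bar z^lf,\qquad \langle\psi,\bar z^lf\rangle=\frac1{2\pi}\int hz^l\,d\omega=0\quad(l\ge1).$$

Thus $h(0)\psi$ is the component of $f$ orthogonal to all $\bar z^lf$ with $l\ge1$. The component orthogonal to the first $j$ of them differs from it by the distance from $\sum_l\bar a_l\bar z^lf$ to their span. This distance is at most $\frac32(\sum_{l>j}|a_l|^2)^{1/2}=O(B/j)$. After normalization,

$$\|\psi_j-\psi\|_{L^2}=O(B/j). \tag{17}$$

Let $v$ be the unit vector with entries $v_j=J^{-1/2}e^{-ij\pi/2}$ for $J<j\le2J$, and zeros elsewhere. On these indices $Q(Y_x)_{lj}=\widehat\psi_j(l-j)$. By (17), replacing each $\psi_j$ by $\psi$ changes this block by $O(B/\sqrt J)$ in Frobenius norm. Hence

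$$v^*Q(Y_x)v=\sum_{|l|<J}\Big(1-\frac{|l|}J\Big)\widehat\psi(l)e^{il\pi/2}+O(B/\sqrt J).$$

The sum differs from $e^{i\alpha_x(\pi/2)}$ by at most $\sum_l\min\{1,|l|/J\}|\widehat\psi(l)|$. By the Cauchy–Schwarz inequality this is $O(B/\sqrt J)$ too. So, uniformly in $x$,

$$v^*Q(Y_x)v=e^{i\alpha_x(\pi/2)}+O(n^{-1/4}). \tag{18}$$

The integral formula for the conjugate function gives

$$\alpha_x(\pi/2)=\frac1{2\pi}\int_0^\pi\ln\frac{1+x\,p_k(\sin u)}{1-x\,p_k(\sin u)}\,\cot\frac u2\,du .$$

This is continuous in $x$ and vanishes at $x=0$. The integrand is nonnegative. For $2^{1-k/2}\le u\le1$, inequality (4) gives $p_k(\sin u)\ge1/2$, so at $x=1/2$ the integrand is at least $1/(2u)$. Therefore $\alpha_{1/2}(\pi/2)=\Omega(\log n)$.

By (18), the polynomial $x\mapsto\operatorname{Re}v^*P(Y_x)v$ is within $1/2$ of $\cos\alpha_x(\pi/2)$. It changes sign $\Omega(\log n)$ times, so $d=\Omega(\log n)$. ■

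Theorems 3 and 4 establish (1).

One might hope to reach (1) by repeating a simple step that shrinks the interval of singular values, as in (3) and in [6, 7]. The next theorem rules this out. A *triangular rule* is an expression $N(G)$ that is upper triangular for all symmetric $G$, and is built from $I$ and $G$ by matrix operations with the scalar $\mathcal U_T$. Its degree is counted formally, with $\deg I=0$ and $\deg G=1$. Its real coefficients may depend on $n$ and $\kappa$.

**Theorem 5.** *Let $n$ be sufficiently large, $1\le\kappa\le n^{1/100}$ and $\kappa'\ge1$. Suppose that a triangular rule of degree at most $d$, where $d\ge1$, satisfies $YN(Y^TY)\in\mathcal Y_{\kappa'}$ for all $Y\in\mathcal Y_\kappa$. Then*
$$\log\kappa'\ge\log\kappa-O(d/\log n).$$

*Proof.* We may assume that $\kappa'\le\kappa$ and $d\le\log^2n$. For $0\le x\le1$ put
$$g_x=\tfrac12(1+\kappa^{-2})+\tfrac x2(1-\kappa^{-2})\phi .$$
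Let $G_x$ be the Toeplitz matrix with $(j,l)$ entry $\widehat g_x(l-j)$. Its spectrum lies in $[\kappa^{-2},1]$, so it is the Gram matrix of a member of $\mathcal Y_\kappa$.

An expression of degree at most $e$ in $G_x$ has bandwidth at most $eB$. Its rows and columns with indices in $(eB,n-eB]$ agree with those of the same expression evaluated on the doubly infinite Toeplitz matrix. Both statements follow by induction on the expression.

Let $\nu_x$ be the symbol associated in this way with $N(G_x)$. It is a real polynomial in $z$, because the rule is triangular. It has degree at most $d$ in $x$, and $\nu_0$ is constant.

The symbol associated with $N(G_x)^TG_xN(G_x)$ is $g_x^+=|\nu_x|^2g_x$, of degree at most $B'=(2d+1)B$. The central block of order $J=n-2B'$ is Toeplitz, and its spectrum lies in $[\kappa'^{-2},1]$. In particular, the Fourier coefficients of $g_x^+$ have modulus at most one. The quadratic form of this block at $J^{-1/2}(e^{ij\omega})_j$ therefore differs from $g_x^+(\omega)$ by at most $2B'^2/J=O(n^{-1/2}\log^4n)$. It follows that

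$$g_x^+>0,\qquad \max g_x^+/\min g_x^+\le\kappa'^2\big(1+O(n^{-1/3})\big). \tag{19}$$

Thus no $\nu_x$ vanishes on the circle. Since $\nu_0$ is constant, the argument principle shows that no $\nu_x$ vanishes in the disc.

Put $r=1-n^{-1/50}$. For a positive function $g$ define

$$A(g)=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{2r\cos\omega}{1-2r\sin\omega+r^2}\,\ln g(\omega)\,d\omega .$$

By the Schwarz integral formula, $A(|\nu_x|^2)$ is a continuous branch of the argument of $\pm\nu_x(ir)$, and it vanishes at $x=0$. A polynomial of degree at most $d$ with no zero on a segment changes its argument there by at most $\pi d$. Hence

$$A(g_1)-A(g_1^+)\le\pi d. \tag{20}$$

The kernel in $A$ has mean zero, has the sign of $\cos\omega$, and is bounded by $2n^{1/50}$. Put $\Lambda=\frac1\pi\ln\frac{1+r}{1-r}=\Theta(\log n)$. Integrating the positive part of the kernel gives
$$A(g)\le\tfrac12\Lambda\ln(\max g/\min g).$$
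So (19) implies $A(g_1^+)\le\Lambda\ln\kappa'+O(1)$.

Let $g_*$ equal $1$ where $\cos\omega>0$ and $\kappa^{-2}$ elsewhere. Then $A(g_*)=\Lambda\ln\kappa$. By (16),
$$\int|\ln g_1-\ln g_*|\,d\omega=O(\kappa^2n^{-1/13}).$$
Since $\kappa^2\le n^{1/50}$, we obtain $A(g_1)\ge\Lambda\ln\kappa-O(1)$. Substituting in (20) gives $\Lambda\ln(\kappa/\kappa')\le\pi d+O(1)$. ■

Consider an iteration of triangular rules of bounded degree whose $t$th step maps $\mathcal Y_{\kappa_{t-1}}$ into $\mathcal Y_{\kappa_t}$. Suppose that $4\le\kappa_0\le n^{1/100}$. Applying Theorem 5 with $\kappa=\min\{\kappa_{t-1},\kappa_0\}$ shows that it takes $\Omega(\log n\,\log\kappa_0)$ steps to reach $\kappa_t\le2$.

## 6 Discussions

We have determined, up to a constant factor, how many matrix products are needed for triangular normalization. Recursive halving and interval-shrinking iterations of bounded degree both multiply $\log\kappa$ by $\log n$. In the optimal bound (1), the dimension enters only through an added $\log\log n$.

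The result also gives parallel algorithms. Suppose that matrices are multiplied by circuits of size $M(n)\ge n^2$ and depth $O(\log n)$. For $\kappa=(\log n)^{O(1)}$ and $\varepsilon=n^{-O(1)}$, Theorem 3 gives the QR and Cholesky factors of an $n\times n$ matrix with size $O(M(n)\log\log n)$ and depth $O(\log n\log\log n)$. The depth in [10] is $O(\log^2n)$.

These are complexity results, and we report no numerical experiments. The constant in (14) is very large, and rounding errors have not been analyzed. On a sequential machine, the ordinary Cholesky algorithm uses less arithmetic. The lower bounds concern programs without divisions or branches, which is the setting of the Newton–Schulz iteration. Finally, Theorem 3 rearranges blocks, whereas Theorem 2 uses only the operator of [2] but needs several products per round. We do not know whether the total count (1) can be reached with that operator alone.
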